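# A Reasoning Horizon for Embedding-Based Zero-Shot Models on Random Typed Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully inductive knowledge graph model has to work out the rules of a new domain during its forward pass. We determine what this costs for a chain rule planted in a random typed graph, with $n$ entities per type and $m\le n$ one-to-one relations between consecutive types. We consider all models that store one finite-precision embedding per entity and per relation, and update it from that node's own facts and the earlier embeddings. These include TRIX and ULTRA. The capacity of a model is its depth times its width in bits.

For rules of length $2t+1$ and polylogarithmically many examples (at least $4t+4$), the required capacity is $\max\{1,\min\{m,m^t/n\}\}$, up to polylogarithmic factors. It therefore jumps from polylogarithmic to nearly $m$ within a few hops of length $2\log n/\log m$. More examples do not remove this horizon. For $m=\lfloor n^\alpha\rfloor$ and every $\varepsilon>0$, rules of a sufficiently large constant length keep every model of capacity $m^{1-\varepsilon}$ within $o(1)$ of chance, even when 99% of the target relation is observed. A model that knows the rule needs one bit of width. The lower bounds are unconditional.

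## 1 Introduction

Fully inductive models predict missing facts in knowledge graphs (KGs) whose entities and relations never occurred in training [1–4]. Their theory has concentrated on separating non-isomorphic triplets. Zhang et al. [1] motivate TRIX in these terms, Huang et al. [5] compare models by the motifs they use, and Kim et al. [6] obtain a universal model on graphs of bounded size.

Separation does not settle the question behind these models: *can one network of moderate size replace learning on the target domain?* Suppose a new domain obeys a rule

$$q(x_0,x_k)\ \Leftarrow\ r_1(x_0,x_1)\wedge\dots\wedge r_k(x_{k-1},x_k).$$

A domain-specific model can store $r_1,\dots,r_k$ in its weights. A zero-shot model must find them in the input, and TRIX uses 32 channels whether the domain has ten relations or a thousand. This raises three questions:

1. How long a rule can such a model find?
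2. Can more expressive layers, random features or more pre-training extend its reach?
3. Can more examples of the rule do so?

**Our approach.** We plant one rule in a random typed KG and bound only the number of bits in the embeddings. Update functions are arbitrary, and each may read all earlier embeddings in the graph. We show that the embeddings determine a small set of facts and leave the others nearly random. Long paths escape the determined facts, so the embeddings look almost the same whether or not a rule was planted.

**Contributions.** For these graphs and models:

1. We find the capacity needed for rules of odd length from polylogarithmically many examples, up to polylogarithmic factors (Theorem 1). This locates a horizon at length $2\log n/\log m+O(1)$.
2. We show that, for polynomially many relations, observing almost the whole target relation extends the horizon by at most a constant factor (Theorem 2 and Corollary 1). The main tool is a mixing lemma for products of partly determined random permutations.
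3. We show that TRIX, with random identifiers and suitable update functions, reaches about half of the horizon with a constant number of channels (Proposition 1).

## 2 Related Work

**Fully Inductive Models and Rule Learning.** Double equivariance [2] underlies InGram [3], ULTRA [4] and TRIX [1]. The last two use NBFNet layers [7]. The impossibility results in [1, 5, 6] exhibit structures that a particular deterministic architecture cannot tell apart. Our bounds also hold for models with unique identifiers and random features. Finding paths between example pairs and replaying them from the query, as our upper bounds do, is an established idea [8, 9].

**Capacity Lower Bounds.** Loukas [10] bounded the product of depth and width of graph neural networks through worst-case instances from distributed computing. Our class of models is a version of the broadcast congested clique [11]. Chen and Grossman [12] proved average-case bounds there for directed planted clique, where each edge has one owner. In our setting each fact is seen by its head, its tail and its relation.

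**Structure and Randomness.** The partition in Lemma 3 comes from communication lifting [13, 14], and is closely related to presampling for random permutations [15]. Fei, Minzer and Wang [16] combine such partitions with level inequalities to prove streaming bounds. Keevash and Lifshitz [17] prove mixing for pseudorandom sets of permutations, and our treatment of large representations follows Gowers [18]. The additional difficulty here is that determined facts can join into paths. We handle this with a weighted norm that contracts along those paths.

## 3 Preliminaries

**Planted rules.** Let $2\le m\le n$. The entities form disjoint types $V_0,\dots,V_k$, each of size $n$. For $j=1,\dots,k$ there is a set $R_j$ of $m$ background relations. Each $r\in R_j$ is an independent uniform bijection $\pi_r:V_{j-1}\to V_j$, with facts $(x,r,\pi_r(x))$. We call $E_j=(\pi_r)_{r\in R_j}$ *stage* $j$.

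The rule is a uniform word $w=(r_1,\dots,r_k)\in R_1\times\dots\times R_k$, and $\pi_w=\pi_{r_k}\circ\dots\circ\pi_{r_1}$. Let $T=N+1\le n$. Draw a uniform tuple $a=(a_1,\dots,a_T)$ of distinct entities of $V_0$, and put $b_i=\pi_w(a_i)$. The input consists of the background facts and the $N$ *examples* $(a_i,q,b_i)$, $i\le N$. The query is $(a_T,q,?)$, and its answer is $b_T$.

**Models.** A *node* is an entity or a relation. The facts of an entity are those incident to it, and the facts of a relation are those it labels. A *model* has $L$ layers. In each layer, every node computes a state of $S$ bits as an arbitrary function of:

- its name and its own facts;
- the query, the examples and a shared random seed;
- the states of all nodes in earlier layers.

The output is a ranking of the entities, computed from the states, query, examples and seed. The *capacity* is $W=LS\ge1$. The model may depend on $n,m,k,N$ and on any pre-training data independent of the instance. A relation and its reverse count as one node.

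TRIX with $L$ rounds and $d$ channels of $\beta$ bits has capacity $O(Ld\beta)$. Its entity update has the required form. Its relation update uses a tensor built from the number of facts that each entity has in each relation, and here these numbers are determined by the types and the examples. The same reasoning covers ULTRA and InGram. Random features and global attention over nodes may be added freely.

A uniform guess among the $n-N$ unused entities of $V_k$ has Hits@$K$ equal to $K/(n-N)$. The *advantage* of a model is

$$\operatorname{adv}=\max_{1\le K\le n-N}\Big(\Pr[b_T\text{ is ranked in the top }K]-\frac{K}{n-N}\Big).$$

If $w$ is known, an NBFNet with one binary channel answers every query: it gives weight 1 to the relations of $w$ and moves a marker for $k$ layers.

We write $(n)_p=n(n-1)\cdots(n-p+1)$ and

$$D=\frac{\log n}{\log m},\qquad \Gamma_t=\min\Big\{m,\frac{m^t}{n}\Big\}.$$

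Thus $D$ is the number of hops after which the number of paths from an entity reaches $n$.

## 4 The Reasoning Horizon

The constructions are in Appendix A, and the lower bounds are proved in Appendix B.

### 4.1 Location of the Horizon

We start with what is achievable.

**Lemma 1 (Capacity that suffices).** *Let $t\ge1$, $k\le 2t+1$, $N\ge2k+2$ and $n\ge4k+4$. Some model of capacity $O(k^2(1+\Gamma_t)\log^2n)$ ranks the answer first with probability at least $1-2/n$.*

The model records the paths that leave both ends of a few examples, and the relations in the middle test which word joins them. With few examples, no model does substantially better.

**Lemma 2 (Capacity that is needed).** *Let $t\ge1$ and $k\ge2t+1$. Every model of capacity $W$ satisfies*

$$\operatorname{adv}\le16\,(N+1)\,(kW/\Gamma_t)^{1/3}.$$

Together, the two lemmas give our first theorem.

**Theorem 1 (The horizon).** *Suppose $2k+2\le N\le(\log n)^{O(1)}$ and $n$ is large. Let $W^*$ be the least capacity of a model with Hits@1 at least $2/3$. If $k=2t+1\ge3$, then up to factors polylogarithmic in $n$,*

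$$W^*=\max\{1,\ \min\{m,\ m^t/n\}\}.$$

*For $k$ of either parity, $W^*$ is polylogarithmic if $k\le2\lfloor D\rfloor+1$, and equals $m$ up to polylogarithmic factors if $k\ge2\lceil D\rceil+3$.*

Indeed, Hits@1 of $2/3$ gives $\operatorname{adv}\ge1/2$, so Lemma 2 yields $W^*\ge\Gamma_t/(k(32N+32)^3)$. For the last sentence, use $\Gamma_{\lfloor D\rfloor}\le1$, $\Gamma_{\lceil D\rceil+1}=m$, and $\Gamma_t\le m$ for all $t$.

For instance, when $m=n$, rules of length three need polylogarithmic capacity, while rules of length five need nearly linear capacity.

### 4.2 Almost Fully Observed Relations

Lemma 2 weakens as $N$ grows. One might therefore hope that a narrow model can add up weak evidence from many examples. The next theorem rules this out for longer rules.

**Theorem 2 (Many examples).** *Let $\lambda\ge7^4$ be an integer, and suppose that*

$$W\ln n\le\frac{m}{\lambda^{14}},\qquad N+1\le(1-\lambda^{-5})\,n,\qquad k\ge1+\frac{32\ln n}{\ln\lambda}.$$

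*Then every model of capacity $W$ has $\operatorname{adv}\le5k/\lambda$.*

The proof conditions on the embeddings and on every second stage, which makes the remaining stages independent. It then shows that their composition mixes all the examples simultaneously. Taking $\lambda=\lceil m^{\varepsilon/15}\rceil$ gives the following.

**Corollary 1 (The price of zero-shot transfer).** *Fix $\alpha\in(0,1]$, $\varepsilon\in(0,1)$ and an integer $k\ge1+500/(\alpha\varepsilon)$. Let $m=\lfloor n^\alpha\rfloor$ and $N\le0.99n$. Every model of capacity at most $m^{1-\varepsilon}$ has advantage $O(m^{-\varepsilon/15})$. In particular, its Hits@10 tends to zero.*

These instances are otherwise easy. With high probability, $2k+2$ examples identify the rule (Appendix A). Exhaustive search finds it in polynomial time, and a one-bit network then applies it without error. The failure comes from having to find the rule within the embeddings, so no amount of pre-training repairs it.

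### 4.3 The Reach of TRIX

All relations of $R_j$ have the same rows in the TRIX relation tensor. With the standard initialization, they therefore keep equal embeddings in every round. Random identifiers remove this obstacle.

**Proposition 1 (TRIX finds short rules).** *Let $N\ge1$ and $m^k\le n$. Add random identifiers to the initial embeddings, and mark both $q$ and its reverse. With suitable update functions, TRIX with $O(1)$ channels of $O(\log n)$ bits and $O(\log n)$ rounds ranks the answer first with probability at least $1-(m^k+1)/n$.*

**Memory Complexity.** The graph has $knm$ background facts, and a model of capacity $W$ writes $\Theta(knW)$ bits in one forward pass. Beyond the horizon in Theorem 1, this is at least the number of facts, up to polylogarithmic factors. The embeddings must then be about as large as the graph, although the rule takes only $k\log_2m$ bits to describe.

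## 5 Conclusion

On random typed KGs, models that keep small embeddings of entities and relations can discover chain rules only up to a horizon. With few examples, the horizon is $2\log n/\log m+O(1)$. With polynomially many relations, it stays $\Theta(\log n/\log m)$ even when 99% of the target relation is observed.

The leading constant for many examples remains open, as does the extension to untyped graphs. The bounds are asymptotic, and their constants are too large to predict benchmark scores. They do not cover models that read whole sampled walks [6] or keep a state for every fact [19].

## A Constructions

**Proof of Lemma 1.** Use only the first $N_0=2k+2$ examples. A word $w'\ne w$ contains a relation absent from $w$, so $\pi_{w'}$ is uniform and independent of $\pi_w$. The probability that some such word fits these examples is at most

$$m^k/(n)_{N_0}\le n^k/(n/2)^{2k+2}\le1/n.$$

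Let $c=\lceil k/2\rceil$, so that $c-1\le t$ and $k-c\le t$. Call $a_1,\dots,a_{N_0}$ *reached*. In layer $j<c$, each $v\in V_j$ writes down its facts $(x,r,v)$ with $x\in V_{j-1}$ reached. It becomes reached if this list is nonempty.

At most $N_0m^{j-1}$ entities of $V_{j-1}$ are reached. Given $a$ and the earlier stages, the length of each list is therefore binomial with mean at most $N_0\Gamma_t$. By the Chernoff bound, it exceeds $6N_0\Gamma_t+3\log_2n$ with probability at most $n^{-3}$. Truncate the lists at this length.

Run the same procedure backwards from $b_1,\dots,b_{N_0}$ through stages $k,\dots,c+1$. The same estimate holds, since $b$ is also uniform and independent of the background facts. With probability at least $1-1/n$, no list is truncated.

Each $r\in R_c$ knows $\pi_r$ and reads the lists. It can therefore test every word whose $c$-th letter is $r$, and it writes down one that fits, if there is one. Another $k$ layers move a marker from $a_T$ along that word. There are $O(k)$ layers, each with $O(k(1+\Gamma_t)\log^2n)$ bits per node. ∎

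**Proof of Proposition 1.** Choose identifiers long enough to be distinct with probability at least $1-1/n$. DistMult messages and sum aggregation provide two operations.

- An entity $u$ obtains $\sum_{(u,r,v)}x(v)z(r)$, for an entity channel $x$ and a relation channel $z$. Reverse facts are included.
- A relation obtains $\sum_u c_ux(u)$ over its heads $u$, with positive weights $c_u$ independent of $x$. This uses the head–head role and an all-one relation channel.

So a relation can test whether any of its heads is flagged. If exactly one is, it can read a number stored there as the ratio of two channels.

First select the example whose head has the largest identifier. The relation $q$ determines this identifier one bit at a time, in $O(\log n)$ rounds. Mark the tail of the example through the reverse of $q$. Then compute distances up to $k$ from both endpoints, avoiding $q$ and its reverse.

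Every path of length $k$ between the endpoints moves forward through the types. Each word other than $w$ joins them with probability $1/n$. Hence, except with probability $m^k/n$, there is a unique such path $v_0,\dots,v_k$. Its entities are those whose two distances sum to $k$.

For $j=1,\dots,k$, the entity $v_j$ reads the identifier of the reverse relation leading to $v_{j-1}$. That relation reads the identifier from $v_j$ and recognizes itself. Every entity then pulls the marker, which starts at $a_T$, through the recognized relation. The marker ends at $b_T$ after $O(k)=O(\log n)$ rounds. All updates act on finite sets, so multi-layer perceptrons can realize them. ∎

## B Lower Bounds

### B.1 What the Embeddings Reveal

Let $P$ be the law of the planted instance and the seed. Let $Q$ be the same law, except that $b$ is a uniform tuple of distinct entities of $V_k$, independent of everything else. Extend the update functions arbitrarily to such inputs if necessary. Then

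$$\frac{dP}{dQ}=(n)_T\,\mathbf 1[\pi_w(a)=b].$$

Under $Q$, given everything the model sees, $b_T$ is uniform on $n-N$ entities. Let $O$ be any function of the instance and seed that determines $b$ and the output. The advantage is at most the total variation distance between the two laws of $O$, that is,

$$\operatorname{adv}\le\mathbb E_Q\Big[\big(1-(n)_T\,Q(\pi_w(a)=b\mid O)\big)_+\Big].\tag{1}$$

All probabilities over instances are from now on taken under $Q$. The *transcript* is the list of all states in all layers. There are at most $4kn$ nodes, so it has at most $4knW$ bits.

**Lemma 3 (Determined and free facts).** *Let $\delta>0$, and declare some stages hidden, no two of them consecutive. There are a function $O$ of the instance and seed, and a set $F$ of true facts of the hidden stages, such that:*

1. *$O$ determines $a,b,w,F$, the seed, the transcript and all stages that are not hidden.*
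2. *The word $w$ is independent of $(E_1,\dots,E_k,a,b,F)$, and $\mathbb E|F|\le4knW/\delta$.*
3. *Given $O$, the hidden stages are independent. Let $r$ be a relation of a hidden stage, with $f_r$ facts in $F$. For distinct $x_1,\dots,x_p$ that are not heads of those facts, and for every tuple $y$,*
$$Q(\pi_r(x)=y\mid O)\le e^{\delta p}/(n-f_r)_p.$$
*The same holds for $\pi_r^{-1}$, with tails in place of heads.*

*Proof.* Fix the seed, $a$, $b$ and the stages that are not hidden. A given transcript occurs exactly when every node, fed the earlier states in that transcript, produces its own states in it. The condition for one node involves at most two consecutive stages, hence at most one hidden stage. So the hidden stages that produce the transcript form a product set $\prod_jA_j$.

Write $u$ for the uniform measure on a stage. The conditional probability of the transcript is $\prod_ju(A_j)$. Its entropy is at most its length, so

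$$\mathbb E\sum_j\ln\frac1{u(A_j)}\le4knW\ln2.\tag{2}$$

We partition each $A=A_j$ greedily, breaking ties in a fixed way. For a set $G$ of facts, let $[G]$ be the event that all of them hold. While the remainder $A'\subseteq A$ is nonempty, choose an inclusion-maximal $G$ with

$$u([G]\mid A')\ge e^{\delta|G|}\,u([G])>0.$$

The empty set satisfies this inequality, so $G$ exists. Remove the piece $B=A'\cap[G]$. By maximality, every set of facts $G'$ disjoint from $G$ satisfies

$$u([G']\mid B)\le e^{\delta|G'|}\,u([G']\mid[G]).\tag{3}$$

Also $u([G]\mid A')\le u([G])/u(A')$, so $\delta|G|\le\ln(1/u(A'))$. List the elements of $A$ in order of removal. When the $i$-th element from the end is removed, $|A'|\ge i$. Hence the average of $\delta|G|$ over elements of $A$ is at most

$$\ln\frac1{u(A)}+\frac1{|A|}\sum_{i=1}^{|A|}\ln\frac{|A|}i\le\ln\frac1{u(A)}+1.$$

Let $O$ consist of the fixed data, the transcript, the piece containing each hidden stage, and $w$. Let $F$ be the union of the sets $G$ of these pieces. The construction of $F$ does not use $w$, and (2) gives $\delta\,\mathbb E|F|\le4knW\ln2+k\le4knW$. Given $O$, the hidden stages are independent and uniform on their pieces. Part 3 now follows from (3). ∎

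### B.2 Proof of Lemma 2

Put $\delta=(kW/\Gamma_t)^{1/3}$. We may assume $\delta\le1$. Hide stages $t$ and $t'=k+1-t\ge t+2$, and apply Lemma 3. Then $\mathbb E|F|\le4\delta^2n\Gamma_t$.

Given $O$, move $a$ forwards and $b$ backwards along $w$ until both reach $V_{t'-1}$. Each passes through one hidden stage, so the two resulting tuples are independent. Let $g,g'$ be their densities relative to the uniform law on distinct $T$-tuples, and let $\eta,\eta'$ be their total variation distances from that law. Since $gg'\ge\min(g,1)+\min(g',1)-1$,

$$(n)_T\,Q(\pi_w(a)=b\mid O)=\operatorname{avg}(gg')\ge1-\eta-\eta'.$$

By (1), it suffices to show $\mathbb E\eta\le8T\delta$. The argument for $\eta'$ is the same with the bijections inverted.

Let $x_i\in V_{t-1}$ be the position of $a_i$ after $t-1$ steps. Suppose no fact $(x_i,r_t,\cdot)$ lies in $F$. By Lemma 3, the law of $\pi_{r_t}(x)$ is at most $e^{\delta T}$ times the uniform law on distinct tuples avoiding the $f_{r_t}$ determined tails. These two laws are within $\delta T$ of each other. The second is within $Tf_{r_t}/n$ of the uniform law on all distinct tuples. The remaining steps are known bijections. Therefore

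$$\mathbb E\eta\le\delta T+\frac{T\,\mathbb E|F|}{nm}+\sum_{i=1}^TQ\big((x_i,r_t,\cdot)\in F\big).\tag{4}$$

The second term is at most $4T\delta^2$.

For the third term, let $c_j$ be the probability that two independent uniform words of length $j$ take $a_i$ to the same entity. Equal letters preserve both equality and inequality of positions. Different letters give a collision with probability $1/n$. Thus $c_0=1$ and $c_j=c_{j-1}/m+(1-1/m)/n$, so $c_j\le m^{-j}+1/n$.

Let $\mu(v)$ be the probability over $w$ that $x_i=v$, given the stages and $a$. Then $\mathbb E\sum_v\mu(v)^2=c_{t-1}$. Given the stages, $a$ and $F$, the pair $(x_i,r_t)$ equals $(v,r)$ with probability $\mu(v)/m$. By Cauchy–Schwarz,

$$Q\big((x_i,r_t,\cdot)\in F\big)\le\sqrt{\mathbb E|F|\cdot\frac{c_{t-1}}m}\le\sqrt{4\delta^2n\Gamma_t\cdot\frac2{n\Gamma_t}}=\sqrt8\,\delta.$$

So (4) is at most $(1+4+\sqrt8)T\delta\le8T\delta$. ∎

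### B.3 Mixing of Partly Determined Permutations

Let $\sigma_1,\dots,\sigma_s$ be independent random permutations of $[n]$, and suppose the restriction of $\sigma_j$ to a set $S_j$ is deterministic. Define the length of the determined path starting at $x$ by $d_{s+1}=0$ and

$$d_j(x)=\begin{cases}1+d_{j+1}(\sigma_j(x)),&x\in S_j,\\0,&x\notin S_j.\end{cases}$$

**Lemma 4 (Mixing).** *Let $\lambda\ge7^4$ be an integer, $n\ge\lambda^{14}$ and $s\ge16\ln n/\ln\lambda$. Suppose that for every $j$:*

- *(a) $\Pr[\sigma_j(x)=y]\le e^{p/\lambda^6}/(n-|S_j|)_p$ for all distinct $x_1,\dots,x_p\notin S_j$ and all $y$;*
- *(b) $|S_j|\le n/(\lambda^6\ln n)$;*
- *(c) $\frac1n\sum_x\lambda^{2d_j(x)}\le2$.*

*Then for $T\le(1-\lambda^{-5})n$ and all $T$-tuples $a,b$ with distinct entries,*

$$\big|(n)_T\Pr[\sigma_s\cdots\sigma_1(a)=b]-1\big|\le3/n.$$

*Proof.* Put $\ell_0=\lceil n/\lambda^5\rceil$. Let $M_\ell$ be the space of real functions on $[n]^\ell$ supported on tuples with distinct entries. We view its elements as signed measures, on which permutations act by push-forward. Let $H_\ell\subseteq M_\ell$ consist of the functions whose sum over any one coordinate is zero. This subspace is invariant.

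In any representation, write $\Phi_j$ for the expected action of $\sigma_j$, and put $\Phi=\Phi_s\cdots\Phi_1$. For functions on $[n]^\ell$, define the weighted norm

$$\|\varphi\|_j^2=\sum_x\varphi(x)^2\prod_{i=1}^\ell\omega_j(x_i),\qquad\omega_j=\lambda^{d_j}.$$

Steps 1–3 prove that

$$\|\Phi_j\varphi\|_{j+1}\le(7/\sqrt\lambda)^\ell\,\|\varphi\|_j\qquad(\varphi\in H_\ell,\ \ell\le\ell_0).\tag{5}$$

Fix $j$. Put $U=[n]\setminus S_j$ and $U'=[n]\setminus\sigma_j(S_j)$. Both have size $n'\ge n/2$. By (c), the averages of $\omega_{j+1}^2$ and $\omega_{j+1}$ over $U'$ are at most 4 and 2. Let $\upsilon$ be the uniform probability measure on $U'$, and define the centering operator $C\mu=\mu-\big(\sum_y\mu(y)\big)\upsilon$.

**Step 1: free coordinates.** For $X\subseteq U$, let $g_X$ be the density of $(\sigma_j(x))_{x\in X}$ relative to $\upsilon^{\otimes X}$. If $|X|=p\le n'/\lambda^2$, then (a) gives

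$$g_X\le e^{p/\lambda^6}\,\frac{(n')^p}{(n')_p}\le e^{p/\lambda^6+p^2/n'}\le e^{2p/\lambda^2}.\tag{6}$$

Let $\hat g_X=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}g_{X'}$. For every $Y\subseteq U$, the sum $g_Y=\sum_{X\subseteq Y}\hat g_X$ is the orthogonal Efron–Stein decomposition in $L^2(\upsilon^{\otimes Y})$. Hence

$$\sum_{X\subseteq Y}\|\hat g_X\|_2^2=\|g_Y\|_2^2\le\max g_Y.$$

Let $1\le i\le\ell_0$. Average this inequality over all $Y$ of size $\lambda^2i$, which is at most $n'/\lambda^2$. Using (6) and $\binom{\lambda^2i}{i}\ge\lambda^{2i}$, we get

$$\operatorname*{avg}_{|X|=i}\|\hat g_X\|_2^2\le(e/\lambda)^{2i}.\tag{7}$$

Inequality (6) also gives $|\hat g_X|\le(1+e^{2/\lambda^2})^i\le3^i$ pointwise.

Define a linear map $\Theta_i$ on functions on $U^i$. It sends the point mass at a distinct tuple $x$ to $C^{\otimes i}$ applied to the law of $\sigma_j(x)$. This image is $\hat g_X/(n')^i$ on $(U')^i$ and zero elsewhere, where $X$ is the set of entries of $x$. Other point masses are sent to zero.

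Since $\omega_j=1$ on $U$, the Hilbert–Schmidt norm between the weighted spaces satisfies

$$\|\Theta_i\|_{\rm HS}^2\le\operatorname*{avg}_{|X|=i}\ \operatorname*{avg}_{y\in(U')^i}\hat g_X(y)^2\prod_{h=1}^i\omega_{j+1}(y_h)\le3^i\Big(\frac e\lambda\Big)^i2^i\le\Big(\frac{17}\lambda\Big)^i.$$

In the middle inequality we bounded one factor $|\hat g_X|$ by $3^i$, and applied Cauchy–Schwarz and (7) to the rest. Let $\Theta_0$ be the identity on scalars.

**Step 2: determined coordinates.** Define $\Psi$ on functions on $S_j$ by sending the point mass at $x$ to the point mass at $\sigma_j(x)$ minus $\upsilon$. The first part has norm at most $\lambda^{-1/2}$, because $\omega_j(x)=\lambda\,\omega_{j+1}(\sigma_j(x))$. The second part has rank one, and its squared norm is

$$\Big(\sum_{x\in S_j}\frac1{\omega_j(x)}\Big)\|\upsilon\|_{j+1}^2\le\frac{|S_j|}\lambda\cdot\frac2{n'}\le\frac2\lambda.$$

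So $\|\Psi\|\le(1+\sqrt2)/\sqrt\lambda$.

**Step 3: contraction.** If $\varphi\in H_\ell$, then $\Phi_j\varphi\in H_\ell$, so $\Phi_j\varphi=C^{\otimes\ell}\Phi_j\varphi$. For $J\subseteq[\ell]$, let $\varphi_J$ be the restriction of $\varphi$ to tuples whose coordinates in $U$ are exactly those indexed by $J$. Up to the order of the coordinates,

$$\Phi_j\varphi=\sum_{J\subseteq[\ell]}\big(\Psi^{\otimes(\ell-|J|)}\otimes\Theta_{|J|}\big)\varphi_J.$$

Operator norms multiply under tensor products, and $\|\varphi_J\|_j\le\|\varphi\|_j$. The binomial theorem and $1+\sqrt2+\sqrt{17}<7$ give (5).

Now iterate (5). We have $\omega_{s+1}=1$, and $\omega_1\le\sqrt{2n}$ by (c). Also $(7/\sqrt\lambda)^s\le\lambda^{-s/4}\le n^{-4}$. So the unweighted operator norm satisfies

$$\|\Phi\|_{H_\ell}\le\big((2n)^{1/4}n^{-4}\big)^\ell\le n^{-3\ell}\qquad(\ell\le\ell_0).\tag{8}$$

**Step 4: summing over representations.** The irreducible representations of the symmetric group are indexed by partitions $\nu$ of $n$. We use the following standard facts [20].

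- The dimension $\dim\nu$ is the number of standard Young tableaux of shape $\nu$.
- The representation $\nu$ occurs in $M_\ell$ exactly when its first row satisfies $\nu_1\ge n-\ell$, and its multiplicity is at most $\dim\nu$.

The action on distinct $T$-tuples is transitive. Hence the projection onto the $\nu$-isotypic part of $M_T$ has constant diagonal, at most $(\dim\nu)^2/(n)_T$. Decomposing the point masses at $a$ and $b$ gives

$$\big|(n)_T\Pr[\sigma_s\cdots\sigma_1(a)=b]-1\big|\le\sum_{\nu:\ n-T\le\nu_1<n}(\dim\nu)^2\,\|\Phi\|_\nu.\tag{9}$$

First let $\nu_1=n-\ell$ with $1\le\ell\le\ell_0$. Then $\nu$ occurs in $M_\ell$ but not in $M_{\ell-1}$. By Schur's lemma, the coordinate sums vanish on it, so it occurs in $H_\ell$. The squared dimensions of these $\nu$ sum to at most $(\dim M_\ell)^2\le n^{2\ell}$. By (8), their total contribution to (9) is at most $\sum_{\ell\ge1}n^{-\ell}\le2/n$.

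Every remaining $\nu$ has at least $\ell_0$ cells in its first row, since $n-T\ge\ell_0$, and more than $\ell_0$ cells below it. Take the first $\ell_0$ cells of the first row and the first $\ell_0$ lower cells in reading order. The $i$-th lower cell lies in a column numbered at most $i$. So any interleaving of the two lists in which the $i$-th upper cell precedes the $i$-th lower cell, for every $i$, extends to a standard tableau. These interleavings are counted by a Catalan number, which gives $\dim\nu\ge2^{\ell_0-1}$.

By (a) and (b), the density of $\sigma_j$ relative to a uniform permutation is at most

$$\Delta=e^{n/\lambda^6}\,n^{|S_j|}\le e^{2\ell_0/\lambda}\le\sqrt{\dim\nu}.$$

Plancherel's identity gives $\dim\nu\cdot\|\Phi_j\|_\nu^2\le\Delta$, so $\|\Phi_j\|_\nu\le(\dim\nu)^{-1/4}$. As $s\ge12$, each remaining term of (9) is at most $2^{1-\ell_0}$. There are at most $e^{3\sqrt n}$ partitions of $n$, and $\ell_0\ge\lambda^2\sqrt n$. These terms therefore sum to at most $1/n$. ∎

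### B.4 Proof of Theorem 2

The hypotheses give $n\ge m\ge\lambda^{14}\ln n$, hence $n\ge\lambda^{14}$. They also give $s=\lfloor k/2\rfloor\ge16\ln n/\ln\lambda$.

Hide the even stages and apply Lemma 3 with $\delta=\lambda^{-6}$, so that $\mathbb E|F|\le4knW\lambda^6$. Identify each type with $[n]$, and for $j\le s$ put

$$\sigma_j=\pi_{r_{2j}}\circ\pi_{r_{2j-1}},\qquad S_j=\{x:(\pi_{r_{2j-1}}(x),r_{2j},\cdot)\in F\}.$$

Given $O$, the $\sigma_j$ are independent, are deterministic on $S_j$, and satisfy condition (a) of Lemma 4. Conditions (b) and (c) are determined by $O$. We show that they hold with high probability.

**Condition (b).** Since $w$ is independent of $F$, we have $\mathbb E\sum_j|S_j|=\mathbb E|F|/m$. By Markov's inequality, (b) fails for some $j$ with probability at most $4kW\lambda^{12}\ln n/m\le k/\lambda$.

**Condition (c).** Let $A_j$ be the average of the $m$ permutation matrices of stage $j$, and let $\bar A$ be the matrix with all entries $1/n$. The matrix Hoeffding inequality [21, Theorem 1.3], applied to Hermitian dilations, states the following: an average of $m$ independent centered $n\times n$ matrices of norm at most 1 has norm above $\gamma$ with probability at most $2ne^{-m\gamma^2/8}$. Since $m\ge\lambda^{14}\ln n$, except with probability $k/\lambda$ we have

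$$\|A_j-\bar A\|\le\lambda^{-3}/2\quad\text{for all }j.$$

By Markov's inequality, except with probability $16kW\lambda^{12}/m\le k/\lambda$ we also have $|F|\le nm/(4\lambda^6)$. Fix the stages and $F$ with these two properties. The word $w$ is still uniform.

Let $B_j(x,y)$ be $1/m$ times the number of facts of $F$ from $x$ to $y$ in stage $j$. Its row and column sums are at most 1, so $\|B_j\|\le1$. Its column sums have average at most $|F|/(nm)$, and $\|\bar AB_j\|$ is their root mean square. Hence $\|\bar AB_j\|\le\lambda^{-3}/2$, and

$$\|A_{2j-1}B_{2j}\|\le\lambda^{-3}.$$

For uniform $x$ and $w$, the event $d_j(x)\ge d$ says that a random walk uses facts of $F$ in $d$ successive even stages. It is impossible if $j+d-1>s$. Otherwise its probability is

$$\frac1n\,\mathbf 1^{\top}\prod_{i=j}^{j+d-1}\big(A_{2i-1}B_{2i}\big)\,\mathbf 1\le\lambda^{-3d}.$$

It follows that

$$\mathbb E_w\Big[\frac1n\sum_x\lambda^{2d_j(x)}-1\Big]\le\sum_{d\ge1}\lambda^{2d}\lambda^{-3d}\le\frac2\lambda.$$

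The quantity in brackets is nonnegative. By Markov's inequality and a union bound, (c) fails for some $j$ with probability at most $2s/\lambda\le k/\lambda$.

**Conclusion.** With probability at least $1-4k/\lambda$, Lemma 4 applies to the conditional law given $O$. If $k$ is odd, we apply it with $\pi_{r_k}^{-1}(b)$, which $O$ determines, in place of $b$. It gives

$$(n)_T\,Q(\pi_w(a)=b\mid O)\ge1-3/n.$$

By (1), $\operatorname{adv}\le4k/\lambda+3/n\le5k/\lambda$. ∎
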